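\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\sgn{\mathop{\rm sgn}}
\def\pr{\mathbf P}
\def\E{\mathbf E}
\let\eps=\varepsilon
\let\la=\lambda
\let\vt=\vartheta
\title{Optimal order of exact confidence intervals for the Orey index of a fractional Ornstein--Uhlenbeck process with unknown mean reversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional Ornstein--Uhlenbeck process with known diffusion coefficient is observed at $n$ equidistant points of a fixed interval $[0,T]$. We construct an exact confidence interval for its Orey index $H\in(0,1)$ which uses no bound on $H$ or on the mean reversion $\mu$. For the process started at zero, every fixed $H$ and every confidence level above $1/2$, we prove that exact intervals can shrink along a sequence $\mu_n$ if and only if an explicit effective sample size tends to infinity. Our interval then has the smallest possible order of length. This order is $1/(\sqrt n\ln n)$ precisely when $\mu_n=O(n)$. Shrinking becomes impossible at a power of $n$ which depends on $H$, except for $H=1/2$, where it becomes impossible already at $\mu_nT=\frac12n\ln n$.
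\end{abstract}

\section{Introduction}

The Orey index of a second order process $X$ is the exponent $\gamma$ for which the incremental variance $\E[X(t+h)-X(t)]^2$ behaves like $h^{2\gamma+o(1)}$ as $h\downarrow0$; see \cite{k} for the precise definition. We consider the fractional Ornstein--Uhlenbeck (fO-U) process
\[
X(t)=x_0-\mu\int_0^tX(s)\,ds+\theta B^H(t),\qquad 0\le t\le T,
\]
where $\mu,\theta>0$ and $B^H$ is a fractional Brownian motion (fBm). Its Orey index is $H$. As in \cite{km}, the numbers $T$ and $\theta$ are fixed and known, and the data are $X(iT/n)$, $0\le i\le n$.

\begin{dfn}
A set $C_n\subset[0,1]$ computed from the data is an \textbf{exact confidence set} of level $1-\alpha$ if $\pr_{H,\mu}(H\in C_n)\ge1-\alpha$ for all $H\in(0,1)$ and all $\mu>0$. Its diameter is denoted by $|C_n|$.
\end{dfn}

Non-asymptotic intervals for the index of fBm were obtained by Breton et al.\ \cite{bnp} and by Breton and Coeurjolly \cite{bc}. Kubilius and Melichov \cite{km} extended them to Gaussian processes with an Orey index. For the fO-U process their interval needs a known bound $H^*<1$ on $H$ and a known bound on $\mu$. It deteriorates as the second bound grows, and its left endpoint is $0$ once this bound exceeds a constant multiple of $n^{1-H^*/2}$.

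Asymptotically normal estimators of $H$ for fixed $\mu$ are given in \cite{bi}, \cite{ks}, \cite{bv}, and lower bounds for fBm in \cite{ci}, \cite{bf}. Fast mean reversion is used in volatility models \cite{gs}, but we know of no result on the best precision for $H$ when $\mu$ is unknown and grows with $n$. In this regime the sample resembles a white noise with a weak fractional perturbation. Fractional signals in white noise were studied in \cite{gh} and \cite{ck}, and the role of the value $3/4$ in such mixtures goes back to Cheridito \cite{ch}. Inverting tests and projecting the resulting set is the usual approach to nearly unidentified parameters \cite{du}. Li et al.\ \cite{lpsy} used test inversion for a different confusion, between long memory and a near unit root, and obtained disconnected confidence sets.

Our aim is to find how far the dependence on $\mu$ in \cite{km} can be removed. Put $a=\mu T/n$ and define the effective sample size
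\[
N=N_n(H,\mu)=\begin{cases}
n(1+a)^{4H-4},& H<3/4,\ H\ne1/2,\\
ne^{-2a},& H=1/2,\\
n(1+a)^{-1}\ln(e+a),& H=3/4,\\
n(1+a)^{-(2-2H)/(2H-1)},& H>3/4,
\end{cases}
\]
and the rate
\[
r_n=\frac1{\sqrt N\ln n}\quad\mbox{if }H\ne\tfrac12,\qquad
r_n=\min\bigg\{\frac1{(1+a)\sqrt N\ln n},\ \frac{1+a}{\sqrt n}\bigg\}\quad\mbox{if }H=\tfrac12.
\]
We construct one exact interval whose length is $O_{\pr}(r_n)$ for every fixed $H$ and $x_0$ and every sequence $\mu_n$ with $N\to\infty$. For $x_0=0$ and $\alpha<1/2$ we show that no exact interval has a smaller order, even if $\mu_n$ is known up to a fixed small relative error. We also show that no exact interval shrinks unless $N\to\infty$.

To describe what happens when $N\to0$, set
\[
b(H)=\frac{5-4H}{4-4H}\quad\mbox{if }H\le\tfrac34,\qquad b(H)=\frac1{2-2H}\quad\mbox{if }H\ge\tfrac34 .
\]
Let $h$ be the inverse of the increasing function $H\mapsto Hb(H)$, with $h(\infty)=1$, and put
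\[
\mathcal S(s)=[0,h(s)]\quad\mbox{if }s<\tfrac12,\qquad
\mathcal S(s)=[0,h(s)]\cup\{\tfrac12\}\quad\mbox{if }s\ge\tfrac12 .
\]
If $x_0=0$, $N\to0$ and $H\ln\mu_n/\ln n\to s\ne1/2$, then $\mathcal S(s)$ is the smallest closed set to which an exact confidence set can contract.

The constants in our rates depend on $H$, and we do not optimize them. When $N$ stays between two positive constants, we prove only that shrinking is impossible.

Section 2 contains the construction and the upper bounds. The lower bounds are proved in Section 3. Three particular cases are worked out in Section 4.

\section{Confidence intervals}

Dividing by $\theta$, we may take $\theta=1$. Write $\vt=(H,\mu)$, $\Delta=T/n$ and $X_i=X(i\Delta)$. Integrals without limits are over $\la\in[-\pi,\pi]$. A prime marks a quantity computed at a second parameter $\vt'=(H',\mu')$.

By \cite{ckm}, $X(t)=U(t)+e^{-\mu t}(x_0-U(0))$, where $U$ is a centered stationary Gaussian process with
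\[
\E U(0)U(t)=K_H\int_{\mathbb R}e^{itu}\frac{|u|^{1-2H}}{\mu^2+u^2}\,du=:v\rho_H(\mu t),\qquad
K_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi},
\]
and $v=\frac12\Gamma(2H+1)\mu^{-2H}$ is its variance. The sequence $U_i=U(i\Delta)$ therefore has the spectral density $F=K_H\Delta^{2H}\Phi_{H,a}$, where
\[
\Phi_{H,a}=g+G,\qquad g(u)=\frac{|u|^{1-2H}}{a^2+u^2},\qquad G(\la)=\sum_{l\ne0}g(\la+2\pi l).
\]
Set
\[
p(\la)=|1-e^{i\la}|^4,\qquad w=K_H\Delta^{2H}G(0),\qquad c=a^{2H-2},\qquad
\zeta=\frac{K_H\Delta^{2H}}{a^2}=vc\,\frac{\sin\pi H}\pi .
\]
For fixed $H$ we have $w\asymp(n+\mu)^{-2H}$, so $w\asymp v$ when $a\ge1$.

\begin{lem}\label{spec}
{\rm(a)} $F\ge w/C$ and $pF\le Cw$ with an absolute constant $C$.

{\rm(b)} If $a\ge1$, then
\begin{equation}\label{dec}
F=w+\zeta\big(|\la|^{1-2H}+R^0\big)=\frac v{2\pi}+\zeta\big(|\la|^{1-2H}+R\big),
\end{equation}
where the even functions $R^0,R$ depend only on $(H,a)$, and $|R^0|$ is bounded by an absolute constant. For each $\eps>0$, $R$ is bounded on $H\le1-\eps$. On $\eps\le H\le1-\eps$, $\partial_HR$ is bounded and $a\partial_aR\to0$ uniformly as $a\to\infty$. Moreover, $w/\zeta\ge\ln(2a)/C$, and $w/\zeta\le Ca^{2-2H}\ln(2a)$ if $H\ge1/2$.

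{\rm(c)} Let $0<H\le1$ and $a_0,a_1\in[0,\infty)$. Then $\Phi_{H,a_0}$ is not constant, and it is linearly independent of
\[
\Psi_{a_0,a_1}(\la)=\sum_{l\in\mathbb Z}\frac{|\la+2\pi l|^{1-2H}}{(a_0^2+(\la+2\pi l)^2)(a_1^2+(\la+2\pi l)^2)}\,.
\]

{\rm(d)} If $(H,a)\to(H_1,a_1)\in[0,1]\times[0,\infty]$, then $pF/w$ converges in $L^1$. The limit is $p$ if $H_1=0$ or $a_1=\infty$, and a positive multiple of $p\Phi_{H_1,a_1}$ otherwise.

{\rm(e)} Put $\beta_H=(2H-1)/\Gamma(2H)$. As $x\to\infty$, uniformly in $H\in[\eps,1)$,
\[
\rho_H(x)=e^{-x}+\beta_Hx^{2H-2}(1+o(1)).
\]
\end{lem}

\begin{proof}
(a) We have $-3\le d\ln g/d\ln u\le1$. Hence $G(\la)\asymp G(0)$ and $\la^4g(\la)\le Cg(2\pi)\le CG(0)$ for $|\la|\le\pi$.

(b) Write $a^2g(u)=|u|^{1-2H}(1+u^2/a^2)^{-1}$ and
\[
R^0(\la)=a^2g(\la)-|\la|^{1-2H}+a^2\sum_{l\ge1}\big[g(2\pi l+\la)+g(2\pi l-\la)-2g(2\pi l)\big].
\]
The first difference is at most $|\la|^{3-2H}a^{-2}$ in absolute value. For $u\ge\pi$ and $\xi=\min(u/a,a/u)^2$,
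\[
|\partial_u^2(a^2g)|\le\frac{C(H+\xi)}{u^{1+2H}},\qquad
|\partial_H\partial_u^2(a^2g)|\le\frac{C\ln u}{u^{1+2H}},\qquad
|a\partial_a\partial_u^2(a^2g)|\le\frac{C\xi}{u^{1+2H}}.
\]
Summation over $l$ bounds $R^0$ and gives the two assertions on derivatives with $R^0$ in place of $R$. Since $\int F=v$, the function $R$ equals $R^0$ minus the mean value of $|\la|^{1-2H}+R^0$. This gives the assertions on $R$. The last two bounds follow by splitting the series $w/\zeta=2\sum_{l\ge1}a^2g(2\pi l)$ at $l=a$.

(c) Suppose that $\Psi_{a_0,a_1}=t\Phi_{H,a_0}$. Taking $\la=\pi$ gives $t\le(a_1^2+\pi^2)^{-1}$. So, as $\la\to0$, the term $l=0$ of $\Psi_{a_0,a_1}-t\Phi_{H,a_0}$ is equivalent to a positive multiple of $|\la|^{1-2H-2j}$, where $j$ is the number of zeros among $a_0,a_1$. The sum of the other terms is smooth near $0$. This forces $H=1/2$ and $j=0$. In that case
\[
\Phi_{1/2,a}(\la)=\frac{\sinh a}{2a(\cosh a-\cos\la)},
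\]
and $-\Psi_{a_0,a_1}$ is a divided difference, or the derivative, of this function in $a^2$. As a function of $\cos\la$ it has two poles or a double pole, a contradiction. The term $l=0$ and the last formula show in the same way that $\Phi_{H,a_0}$ is not constant.

(d) For $a_1=\infty$ use (b). If $a_1<\infty$ and $H_1=0$, then $pg$ and $G-G(0)$ stay bounded while $G(0)\asymp1/H\to\infty$. The remaining case follows by dominated convergence.

(e) The Fourier transform of $K_H|u|^{1-2H}$ equals $H(2H-1)|x|^{2H-2}$ off the origin. Hence $(1-\partial_x^2)\rho_H=\beta_Hx^{2H-2}$ on $(0,\infty)$. The only bounded solution with $\rho_H(0)=1$ is
\[
\rho_H(x)=e^{-x}+\frac{\beta_H}2\int_0^\infty\big(e^{-|x-y|}-e^{-x-y}\big)y^{2H-2}\,dy .
\]
For $y<x/2$ the bracket is at most $2ye^{-x/2}$, so this part is negligible. The integral over $y>x/2$ is $(2+o(1))x^{2H-2}$.
\end{proof}

We now construct the interval. Let $n\ge24$, and let $M$ be the number of integers in $[3n/4,n]$. For a real polynomial $P(z)=\sum_jp_jz^j$ of degree at most $n/4$ put
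\[
\mathcal V(P)=\frac1M\sum_{3n/4\le i\le n}\Big(\sum_jp_jX_{i-j}\Big)^2 .
\]
For integers $0\le k\le n/8$ and powers of two $1\le j\le n/8$ let
\[
P_k(z)=(1-z)^2(1+z^k),\qquad Q_j(z)=\frac{(1-z^j)^2}{\sqrt{2j}\,(1-z)} .
\]
We use three families of statistics, depending on $q\in[0,1]$:
\[
A_k(q)=\mathcal V\big((1-qz)P_k\big),\qquad V_j(q)=\mathcal V\big((1-qz)Q_j\big),\qquad
W_j(q)=\sum_{l=1,2,4,\dots,j}l^{-1/2}V_l(q).
\]
The first family measures the covariances of second order differences, and the other two measure low frequencies. Their kernels $\kappa_S(\la)$ are $|P_k|^2$, $|Q_j|^2$ and $\sum_ll^{-1/2}|Q_l|^2$, evaluated at $e^{i\la}$. Set
\[
\chi_q(\la)=|1-qe^{i\la}|^2,\qquad \sigma_S^2=\frac{64\pi}M\int\kappa_S^2F^2 .
\]
If $a\ge1$, let $m=m(\vt)$ be the largest power of two with $m\le n/8$ and $cm^{2H-1}\le1$. Define the weights $\omega_S=2+k$ for $S=A_k$, and $\omega_S=2+|\log_2(j/m)|$ for $S=V_j,W_j$.

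We say that $\vt$ is \emph{accepted} if, with $q=e^{-a}$,
\[
\Big|S(q)-\int\chi_q\kappa_SF\Big|\le\sqrt{3/\alpha}\;\omega_S\sigma_S
\]
for all $S=A_k$ and, when $a\ge1$, also for all $S=V_j,W_j$ with $j\le m$. Let $\widehat C_n$ be the set of those $H$ for which $(H,\mu)$ is accepted for some $\mu$. Let $\widehat I_n$ be its convex hull. (Its endpoints are universally measurable, since $\widehat C_n$ is the projection of a Borel set.)

\begin{prop}\label{acc}
The sets $\widehat C_n$ and $\widehat I_n$ are exact for every $x_0$. Moreover, given $H$, $x_0$ and $\eps>0$, there is a constant $C$, independent of $n$ and $\mu$, such that with $\pr_{H,\mu}$-probability at least $1-\eps$ every accepted $\vt'$ satisfies
\begin{equation}\label{star}
\Big|\int\chi_{q'}\kappa_S(F'-F)\Big|\le C(\omega_S\sigma_S+\omega'_S\sigma'_S),\qquad q'=e^{-a'},
\end{equation}
for all $S=A_k$ and, if $a,a'\ge1$, for all $S=V_j,W_j$ with $j\le m'$.
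\end{prop}

\begin{proof}
A superscript $U$ means that a statistic is computed from $U$ instead of $X$. The Gaussian fourth moment formula and Parseval's identity give
\[
{\rm Cov}\big(\mathcal V^U(P),\mathcal V^U(Q)\big)\le\frac{4\pi}M\int|P|^2|Q|^2F^2 .
\]
Since $\chi_q\le4$, the variable $S^U(q)$ has variance at most $\sigma_S^2$. Its mean is $\int\chi_q\kappa_SF$. The filter $1-e^{-a}z$ annihilates the sequence $e^{-ai}$, so $S(e^{-a})=S^U(e^{-a})$. By Chebyshev's inequality the true parameter is rejected with probability at most $3\cdot\frac\alpha3\sum_{k\ge2}k^{-2}<\alpha$.

The difference $S^U(q)-\E S^U(q)$ is a quadratic polynomial in $q$, so it is controlled by its values at $0,\frac12,1$. Chebyshev's inequality thus gives an event of probability at least $1-\eps$ on which $|x_0-U_0|\le C(1+\mu^{-H})$ and
\begin{equation}\label{good}
\sup_q\Big|S^U(q)-\int\chi_q\kappa_SF\Big|\le C\omega_S\sigma_S
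\end{equation}
for all $A_k$ and, if $a\ge1$, for all $V_j,W_j$.

The statistics involve only times $t\ge T/2$. On our event the filtered values of $X-U$ are therefore at most $C\Delta^2\mu^2e^{-\mu T/2}(1+\mu^{-H})$ for $A_k$. For $V_j$ they are at most $C\sqrt n\,e^{-\mu T/2}(1+\mu^{-H})$, and here $\mu T\ge n$. Both bounds are $O(\sqrt w/n)$. Consequently,
\[
|S-S^U|\le C\sqrt{wS^U}/n+Cw/n^2 .
\]
By Lemma \ref{spec}(a) and the Cauchy--Schwarz inequality, $w\le C\int\kappa_SF\le C\sqrt n\,\sigma_S$. Together with (\ref{good}) this gives $|S-S^U|\le C\omega_S\sigma_S$. So (\ref{good}) also holds for $S$, and the triangle inequality gives (\ref{star}).
\end{proof}

We shall need bounds on $\sigma_S$. Lemma \ref{spec}(a) gives $\sigma_{A_k}\le Cw/\sqrt n$. The kernel $\kappa_{V_j}=2\sin^4(j\la/2)/(j\sin^2(\la/2))$ is of order $j$ on $[1/j,2/j]$, and
\[
\kappa_{V_j}\le Cj\min\big(|j\la|^2,|j\la|^{-2}\big),\qquad
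\kappa_{W_j}\le C\min\big(\sqrt j\,|j\la|^2,|\la|^{-1/2}\big).
\]
If $a\ge1$, $H\le1-\eps$ and $j\le m$, then (\ref{dec}) gives $F\le Cv(1+|j\la|^{-1})$. Hence
\begin{equation}\label{sig}
\sigma_{V_j}\le Cv\sqrt{j/n},\qquad\sigma_{W_j}\le Cv\sqrt{\ln(2j)/n}.
\end{equation}

\begin{thm}\label{upper}
Fix $H\in(0,1)$, $x_0\in\mathbb R$, $\alpha\in(0,1)$ and a sequence $\mu=\mu_n>0$.

{\rm(i)} If $N\to\infty$, then $|\widehat I_n|=O_{\pr}(r_n)$.

{\rm(ii)} If $N\to0$ and $H\ln\mu_n/\ln n\to s\in(0,\infty]$, then every neighbourhood of $\mathcal S(s)$ contains $\widehat C_n$ with probability tending to one.
\end{thm}

\begin{proof}
Let $\vt'=\vt'_n$ be any sequence satisfying (\ref{star}), and put
\[
\delta=H'-H,\qquad D=|\delta|\ln n .
\]
By Proposition \ref{acc} it suffices to show that every subsequence has a further subsequence on which $\delta=O(r_n)$ in case (i), and $\lim H'\in\mathcal S(s)$ in case (ii). We pass to subsequences freely. Assume that $H'\to H_1\in[0,1]$, and that $a\to a_0$ and $a'\to a_1$ in $[0,\infty]$. The case $s=\infty$ is trivial. In all other cases $\mu\le n^C$.

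\emph{Step 1. Second order differences.} By Lemma \ref{spec}(a), $\int\chi_qpF\asymp w$ uniformly in $q$ and $\vt$. Thus (\ref{star}) for $A_0$ gives $w'\asymp w$. Since $\kappa_{A_k}=2p(1+\cos k\la)$, we obtain
\begin{equation}\label{four}
\Big|\int\chi_{q'}\,p\,(F'-F)\cos k\la\Big|\le\frac{C(k+1)w}{\sqrt n},\qquad k\ge0 .
\end{equation}
(For $k>n/8$ this is trivial.) It follows that the limits of $pF/w$ and $pF'/w'$ in Lemma \ref{spec}(d) are proportional.

\emph{Step 2. The case $a_0<\infty$.} Lemma \ref{spec}(c),(d) gives $H_1>0$ and $a_1<\infty$. Then $w'\asymp w$ means that
\[
t:=\frac{K_{H'}\Delta^{2H'}}{K_H\Delta^{2H}}\asymp1 .
\]
Hence $H_1=H$ and $|t-1|\asymp D$. Write
\[
\frac{F'-F}{K_H\Delta^{2H}}=(t-1)\Phi_{H,a}+t(a^2-a'^2)\Psi_{a,a'}+t(\Phi_{H',a'}-\Phi_{H,a'}).
\]
After multiplication by $\chi_{q'}p$, the last term is $O(|\delta|)=o(|t-1|)$ in $L^1$. The functions $\chi_{q'}p\Phi_{H,a}$ and $\chi_{q'}p\Psi_{a,a'}$ converge in $L^1$, and by Lemma \ref{spec}(c) their limits are linearly independent. So for two suitable indices $k$ the cosine coefficients of these limits form an invertible matrix. Now (\ref{four}) gives $t-1=O(n^{-1/2})$, that is, $\delta=O(r_n)$.

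\emph{Step 3. General facts for $a_0=\infty$.} Here Lemma \ref{spec}(c),(d) gives $H_1=0$ or $a_1=\infty$. If $H_1=0$ and $a_1<\infty$, then $w'\asymp\Delta^{2H'}$, which contradicts $w'\asymp w\le C\Delta^{2H}$. Thus $a'\to\infty$ and $q'\to0$. Put $d_k=\int pF\cos k\la$. The expansion $1/\chi_q=(1-q^2)^{-1}\sum_jq^{|j|}e^{ij\la}$ turns (\ref{four}) into
\begin{equation}\label{dk}
|d_k'-d_k|\le C(k+1)v/\sqrt n .
\end{equation}
By (\ref{dec}), $d_0=v(6+c\psi_0)$ and $d_k=vc\psi_k$ for $k\ge3$, where
\[
\psi_k=\psi_k(H,a)=\frac{\sin\pi H}\pi\int p\,\big(|\la|^{1-2H}+R\big)\cos k\la .
\]

We claim that $H_1<1$. Suppose that $H_1=1$. From $v\asymp w'\le Cv'$ we get $\mu'^{H'}\le C\mu^H$. This implies $\mu'\le n^C$. Since $\mu'\ge1/\Delta$, it also implies $\mu\ge n^{1/H-o(1)}$, so $c$ is at most a negative power of $n$. On the other hand, Lemma \ref{spec}(b) gives $\zeta'\ge vn^{-o(1)}$. By (\ref{dk}), $d_k'/\zeta'\to0$ for every $k\ge3$. Let $R^*$ be a weak$^*$ limit of the bounded functions $R^0$ at $\vt'$. Then $p(|\la|^{-1}+R^*)$ is a trigonometric polynomial. This is impossible, because it is equivalent to $|\la|^3$ at the origin.

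Thus $H_1<1$ and $c'\to0$. From (\ref{dk}) with $k=0$,
\begin{equation}\label{ell}
\ell:=\ln(v'/v)=O(n^{-1/2}+c+c')\to0 .
\end{equation}
The formulas for $v$ and $c$ give
\begin{equation}\label{rel}
\ln\frac{a'}a=-\frac{\delta(\ln\mu+O(1))+\ell/2}{H'},\qquad
\ln\frac{c'}c=2\delta\ln a-(2-2H')\ln\frac{a'}a .
\end{equation}
Since $\ln\mu\asymp\ln n$, it follows that
\begin{equation}\label{far}
c'/c\to\infty\ \mbox{ if }\delta\ln n\to+\infty,\qquad c'/c\to0\ \mbox{ if }\delta\ln n\to-\infty .
\end{equation}
If $D=O(1)$, both logarithms in (\ref{rel}) are $O(D+|\ell|)$. Then $c'\psi_0'-c\psi_0=O(c(D+|\ell|))$ by Lemma \ref{spec}(b). Using (\ref{dk}) and (\ref{rel}) again, we get
\begin{equation}\label{near}
\ell=O(n^{-1/2}+cD),\qquad D\le C_1\sgn(\delta)\ln(c'/c)+O(n^{-1/2})\qquad\mbox{if }D=O(1),
\end{equation}
with a constant $C_1>0$.

For $S=V_j$ or $W_j$, formula (\ref{dec}) gives
\begin{equation}\label{mean}
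\int\chi_{q'}\kappa_SF=v\big(\bar\kappa+c\tau(H)+c\tilde\tau(H,a)\big),\qquad
\tau(H)=\frac{\sin\pi H}\pi\int\chi_{q'}\kappa_S|\la|^{1-2H},
\end{equation}
and the same formula holds at $\vt'$. Here $\bar\kappa=\frac1{2\pi}\int\chi_{q'}\kappa_S$, and $\tilde\tau$ is defined like $\tau$ with $R$ in place of $|\la|^{1-2H}$. Both are bounded. For $S=V_j$ we have $\tau(x)\asymp j^{2x-1}$ on $[1/2,1-\eps]$ and $\tau(x)\le C$ on $(0,1/2]$.

Next we show that
\begin{equation}\label{mm}
m'\ge m/C .
\end{equation}
Otherwise we may assume $m'/m\to0$. The maximality of $m'$ then gives $H'>1/2$ and $c'm'^{2H'-1}\ge1/2$. Take $S=V_{m'}$. In (\ref{mean}), $c'\tau(H')$ stays away from zero while $c\tau(H)\to0$. So the left side of (\ref{star}) is at least $v/C$. By (\ref{sig}) the right side is $O\big(v\sqrt{m'/n}\,\ln(m/m')\big)=o(v)$, a contradiction.

Finally, if $H_1>0$, Lemma \ref{spec}(e) gives, for each $k\ge3$,
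\begin{equation}\label{exp}
d_k'/v'=e^{-(k-2)a'}(1-e^{-a'})^4+\big(e_k(H_1)+o(1)\big)\beta_{H'}c' .
\end{equation}
Here $e_k(x)$ is the fourth central difference of $u\mapsto u^{2x-2}$ at $k$. It is positive and of order $k^{2x-6}$. The same expansion holds at $\vt$.

\emph{Step 4. Part {\rm(i)} for $a_0=\infty$ and $H<3/4$.} Put $\varrho=\sqrt{N/n}$. Then $|d_3|\asymp v\varrho$, and (\ref{dk}) gives $d_k'-d_k=o(v\varrho)$. If $H_1=0$, then $v'\sim v$ makes $\mu'$ larger than any power of $n$. In that case $d_3'=O(vc')=o(v\varrho)$, which is impossible. So (\ref{exp}) applies, and $k=3,4$ give $e^{-a'}+|\beta_{H'}|c'=O(\varrho)$.

Let $H\ne1/2$. Then (\ref{exp}) yields $\beta_{H'}c'e_k(H_1)\sim\beta_Hc\,e_k(H)$ for every $k\ge4$. The ratio $e_k(H_1)/e_k(H)$ is therefore independent of $k\ge4$. Hence $H_1=H$ and $c'\sim c$, and (\ref{far}) gives $D=O(1)$. Now $\psi_3\to\beta_He_3(H)\ne0$, and $\psi_3'-\psi_3=o(D+|\ell|)$ by Lemma \ref{spec}(b). Since $d_3'/d_3=1+O(N^{-1/2})$, we obtain
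\[
\ln(c'/c)=O(N^{-1/2})+o(D).
\]
By (\ref{near}), $D=O(N^{-1/2})$.

Let $H=1/2$, so that $\beta_H=0$ and $\varrho=e^{-a}$. Put $x=e^{-a'}-e^{-a}$ and $y=\beta_{H'}c'$. By (\ref{exp}) and Lemma \ref{spec}(e),
\[
\frac{d_k'}{v'}-\frac{d_k}v=\begin{cases}
O(|x|+|y|),&k=0,\\
x+e_3(H_1)y+o(|x|+|y|),&k=3,\\
e_4(H_1)y+o(|x|+|y|),&k=4.
\end{cases}
\]
For $k=0$, (\ref{dk}) gives $\ell=O(n^{-1/2}+|x|+|y|)$. For $k=3,4$, it shows that the left side is $O(n^{-1/2})+o(|\ell|)$. Therefore $|x|+|y|+|\ell|=O(n^{-1/2})$. In particular $a'-a=O(N^{-1/2})$, and (\ref{rel}) gives $D=O\big(1/(a\sqrt N)\big)$. Then $y\sim2\delta/a$, so also $\delta=O(a/\sqrt n)$. These are the two bounds in the definition of $r_n$.

\emph{Step 5. Part {\rm(i)} for $a_0=\infty$ and $H\ge3/4$.} Let $j=\min(m,m')$, so that $j\asymp m$ by (\ref{mm}). If $H>3/4$, take $S=V_j$; then $m\asymp n/N$ and $\tau(H)\asymp1/c$. If $H=3/4$, take $S=W_j$; then $m\asymp\min(a,n)$ and $\tau(H)\asymp\ln m\asymp\ln a$. Write $\tau=\tau(H)$ and $\tau'=\tau(H')$. In both cases, using (\ref{sig}),
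\[
\tau\to\infty,\qquad n/m\le CN,\qquad \sigma_S+\sigma_S'+vn^{-1/2}\le Cvc\tau N^{-1/2}.
\]
Also $\omega_S=O(1)$ and $\omega'_S=O(\ln N)$. Hence (\ref{star}) and (\ref{mean}) give
\begin{equation}\label{low}
e^\ell(\bar\kappa+c'\tau'+c'\tilde\tau')-(\bar\kappa+c\tau+c\tilde\tau)=O\big(\omega_S'c\tau N^{-1/2}\big)=o(c\tau).
\end{equation}
With (\ref{ell}) this yields $c'(e^\ell\tau'+O(1))\sim c\tau$.

The function $\pi^{2x}\tau(x)/\sin\pi x$ increases in $x$. So $\tau'\ge\tau/C$ if $\delta\ge0$, and $\tau'\le C\tau$ if $\delta\le0$. Both alternatives in (\ref{far}) are thus excluded, and $D=O(1)$. It follows that $c'l^{2H'-1}\asymp cl^{2H-1}$ for $1\le l\le n$. Hence $m'\asymp m$ and $\omega'_S=O(1)$.

By Lemma \ref{spec}(b), $c'\tilde\tau'-c\tilde\tau=O(c(D+|\ell|))$. Inserting this and the first part of (\ref{near}) in (\ref{low}), we find
\[
\frac{c'\tau'}{c\tau}=1+O(N^{-1/2})+o(D).
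\]
The monotonicity above gives $\sgn(\delta)\ln(\tau'/\tau)\ge-C|\delta|$. The second part of (\ref{near}) now gives $D=O(N^{-1/2})$. This proves (i).

\emph{Step 6. Part {\rm(ii)}.} The condition $N\to0$ implies $a\to\infty$, $m\asymp n$ and $d_4=o(v/\sqrt n)$. Suppose that $H_1>h(s)$. Since $v'\sim v$ and $a'\to\infty$, we have
\[
\mu'=n^{s/H_1+o(1)},\qquad1\le s/H_1<b(H_1).
\]
If $H_1>3/4$, this gives $m'=o(n)$, contrary to (\ref{mm}). If $H_1\le3/4$, it gives $c'\sqrt n\to\infty$. For $H_1\ne1/2$, (\ref{exp}) then shows that $|d_4'|\asymp vc'$, contrary to (\ref{dk}). Only $H_1=1/2$ remains, and in that case $s\ge1/2$.
\end{proof}

\section{Lower bounds}

We use Le Cam's two-point method. For positive definite matrices $\Sigma,\Sigma'$ put
\[
\mathsf d=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{HS},
\]
where the norm is the Hilbert--Schmidt norm. If $x_i$ are the eigenvalues of the matrix under the norm, the Kullback--Leibler divergence of $\mathcal N(0,\Sigma')$ from $\mathcal N(0,\Sigma)$ is $\frac12\sum_i(x_i-\ln(1+x_i))$. By Pinsker's inequality, $\mathsf d\to0$ implies that the total variation distance tends to zero. Two sequences of laws with the latter property will be called \emph{close}.

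\begin{lem}\label{white}
Let $x_0=0$.

{\rm(a)} If $a\to\infty$ and $H$ stays away from $1$, then eventually $F\ge v/(4\pi)$, and the laws of $(X_i)_{i=1}^n$ and $(U_i)_{i=1}^n$ are close.

{\rm(b)} Fix $H$ and let $\mathbf W=\mathcal N(0,vI_n)$. If $N\to0$, the law of $(X_i)_{i=1}^n$ is close to $\mathbf W$. If $N=O(1)$, then $\liminf\mathbf W(E_n)>0$ implies $\liminf\pr_{H,\mu}(E_n)>0$ for any events $E_n$ determined by the data.
\end{lem}

\begin{proof}
(a) The bound on $F$ follows from (\ref{dec}). It shows that the covariance matrix of $(U_0,\dots,U_n)$ is at least $(v/2)I$. The same is then true of the conditional covariance of $(U_1,\dots,U_n)$ given $U_0$. Conditionally on $U_0$, the two vectors differ by the shift $(e^{-ai}U_0)_i$. Their divergence is therefore at most $v^{-1}\E U_0^2\sum_{i\ge1}e^{-2ai}\to0$.

(b) Here $a\to\infty$. Let $\Sigma$ be the covariance matrix of $(U_i)_{i=1}^n$. By Lemma \ref{spec}(e),
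\[
\|\Sigma/v-I\|_{HS}^2\le2n\sum_{k=1}^n\rho_H(ak)^2\le\begin{cases}CN,&H\le3/4,\\ CN^{4H-2},&H>3/4.\end{cases}
\]
For $H=3/4$ we used that $N=O(1)$ implies $\ln n\le C\ln a$. With (a), this proves the first assertion.

Since $\Sigma/v\ge I/2$, the divergence of $\mathbf W$ from $\mathcal N(0,\Sigma)$ is bounded by a constant $C$ when $N=O(1)$. By the data processing inequality, $\mathcal N(0,\Sigma)$ gives $E_n$ a probability of at least $\exp\{-(C+\ln2)/\mathbf W(E_n)\}$. It remains to apply (a).
\end{proof}

\begin{thm}\label{lower}
Let $x_0=0$ and $\alpha<1/2$, and let $C_n$ be any exact confidence sets. Fix $H\in(0,1)$ and a sequence $\mu=\mu_n>0$.

{\rm(i)} If $N\to\infty$, then for every sequence $\eta_n\downarrow0$
\[
\liminf_{n\to\infty}\pr_{H,\mu}\big(|C_n|\ge\eta_nr_n\big)\ge1-2\alpha .
\]
This remains true if coverage is required only for $|H'-H|\le\eps$ and $|\mu'/\mu_n-1|\le\eps$, with any fixed $\eps>0$.

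{\rm(ii)} If $N\not\to\infty$, then $|C_n|$ does not tend to zero in $\pr_{H,\mu}$-probability.

{\rm(iii)} Let $N\to0$ and $H\ln\mu_n/\ln n\to s\in(0,\infty]$. Then $\liminf\pr_{H,\mu}(H'\in C_n)\ge1-\alpha$ for every $H'\in(0,h(s))$. If $s>1/2$, this also holds for $H'=1/2$.
\end{thm}

\begin{proof}
(i) Put $H'=H-\eta_nr_n$. It suffices to find $\mu'\sim\mu$ for which the laws of the data under $\vt$ and $\vt'$ are close. Indeed, $C_n$ then contains both $H$ and $H'$ with probability at least $1-2\alpha-o(1)$. We may assume that $a$ is bounded or that $a\to\infty$.

\emph{Bounded $a$.} Take $\mu'=\mu$ and $q=e^{-a}$. The data are in one-to-one correspondence with the stationary sequence $X_i-qX_{i-1}$, $1\le i\le n$. Its spectral density is
\[
\chi_qF\asymp\Delta^{2H}\big(|\la|^{1-2H}+a^2+\la^2\big).
\]
For any fixed $L$ we have $|\partial_H\ln F|\le C\ln n$ on $|\la|\ge n^{-L}$, and hence $|F'/F-1|\le C\eta_n/\sqrt n$ there. Let $P$ be a trigonometric polynomial with $n$ coefficients whose squares sum to one. Then $|P|^2\le n$ and $\int|P|^2=2\pi$. Integration over $|\la|>1/n$ gives $\int|P|^2\chi_qF\ge\Delta^{2H}/(Cn)$. For large $L$ we also have
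\[
\int_{|\la|<n^{-L}}|P|^2\chi_q(F+F')\le C\Delta^{2H}n^{-3}.
\]
So all $|x_i|$ are at most $C(\eta_nn^{-1/2}+n^{-2})$, and $\mathsf d\to0$.

\emph{The case $a\to\infty$.} Choose $\mu'$ so that $v'=v$, and put $D=\eta_nr_n\ln n$. Then $D\to0$. By the identities (\ref{rel}) with $\ell=0$, both $\ln(a'/a)$ and $\ln(c'/c)$ are $O(D)$. By Lemma \ref{white}(a) we may replace $X$ by $U$, whose covariance matrix $\Sigma$ is at least $(v/2)I$.

If $H=1/2$, then $|a'-a|\le CaD\le C\eta_nN^{-1/2}$ and $|H'-H|\le C\eta_na/\sqrt n$. Lemma \ref{spec}(e) gives
\[
\mathsf d^2\le Cn\sum_{k\ge1}\big(\rho_{H'}(a'k)-e^{-ak}\big)^2
\le Cn\big(e^{-2a}|a'-a|^2+a^{-2}|H'-H|^2\big)\le C\eta_n^2 .
\]

Let $H\ne1/2$, so that $D=\eta_nN^{-1/2}$. For an even function $f$, let $\mathcal T(f)$ be the $n\times n$ matrix with entries $\int e^{i(j-k)\la}f$. Put $\|f\|_*=\|\Sigma^{-1/2}\mathcal T(f)\Sigma^{-1/2}\|_{HS}$. Then $\mathsf d=\|F'-F\|_*$, and
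\begin{equation}\label{two}
\|f\|_*^2\le\frac{Cn}{v^2}\int f^2,\qquad
\|f\|_*^2\le\frac{Cn}v\,\sup\frac{|f|}F\int|f| .
\end{equation}
The first bound follows from Parseval's identity. The second holds because the squared Hilbert--Schmidt norm is at most the operator norm times the trace norm.

Put $\varphi=vc(1+|\la|^{1-2H})$. Since $H'<H$, Lemma \ref{spec}(b) gives $|F'-F|\le C\varphi\le CF$ everywhere, and $|F'-F|\le CD\varphi$ on $|\la|\ge n^{-L}$. We split $F'-F$ according to the size of $|\la|$.

For large $L$, the part on $|\la|<n^{-L}$ has norm $o(1)$ by the second bound in (\ref{two}). If $H<3/4$, the first bound shows that the rest has squared norm at most $Cnc^2D^2\le C\eta_n^2$.

If $H\ge3/4$, we split the rest at $\la_0=c^{1/(2H-1)}$. We use the second bound below $\la_0$ and the first above it. The two squared norms add up to at most
\[
CnD^2\Big(c\la_0^{2-2H}+c^2\int_{\la_0}^\pi\la^{2-4H}d\la\Big)\le CD^2N=C\eta_n^2 .
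\]
Thus $\mathsf d\to0$ in all cases.

(ii) Pass to a subsequence on which $N=O(1)$; then $a\to\infty$. Fix $0<H_1<H_2<H/4$, and choose $\mu_1,\mu_2$ so that $(H_i,\mu_i)$ has the same variance $v$ as $\vt$. Then $\mu_i\ge n^4$ eventually, so $N_n(H_i,\mu_i)\to0$. By Lemma \ref{white}(b), $\liminf\mathbf W(H_1,H_2\in C_n)\ge1-2\alpha>0$. The same lemma gives $\liminf\pr_{H,\mu}(|C_n|\ge H_2-H_1)>0$.

(iii) Choose $\mu'$ with $v'=v$, so that $\ln\mu'/\ln n\to s/H'$. If $H'<h(s)$, then $s/H'>b(H')$ and $N'\to0$. If $H'=1/2$ and $s>1/2$, then $a'$ exceeds a positive power of $n$, and again $N'\to0$. By Lemma \ref{white}(b), the laws of the data under $\vt$ and $\vt'$ are both close to $\mathbf W$. The claim follows from coverage at $\vt'$.
\end{proof}

\section{Applications}

In this section $x_0=0$ and $\alpha<1/2$. The product $r_n\sqrt n\ln n$ is bounded if and only if $a$ is bounded. Theorems \ref{upper} and \ref{lower} therefore show that, for every fixed $H$, an exact interval of length $O_{\pr}(1/(\sqrt n\ln n))$ exists if and only if $\mu_n=O(n)$.

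\subsection{Polynomial mean reversion}

Let $H\ne1/2$ and $\mu_n=n^\nu$. For $1<\nu<b(H)$ the optimal order of the length is
\[
\begin{cases}
n^{-1/2+(2-2H)(\nu-1)}(\ln n)^{-1},&H<3/4,\\
n^{\nu/2-1}(\ln n)^{-3/2},&H=3/4,\\
n^{-1/2+(1-H)(\nu-1)/(2H-1)}(\ln n)^{-1},&H>3/4.
\end{cases}
\]

Now let $\nu>b(H)$ and $s=\nu H\ne1/2$. For each $\eps>0$, every exact interval is longer than $\max\mathcal S(s)-\eps$ with probability at least $1-2\alpha-o(1)$. The interval $\widehat I_n$ is shorter than $\max\mathcal S(s)+\eps$ with probability tending to one. So the best limiting length is $\max\mathcal S(s)$, where
\[
h(s)=\frac{5+4s-\sqrt{(5+4s)^2-64s}}8\quad\mbox{if }s\le\tfrac32,\qquad
h(s)=\frac{2s}{1+2s}\quad\mbox{if }s\ge\tfrac32 .
\]
At $s=1/2$ this length jumps from $(7-\sqrt{17})/8\approx0.36$ to $1/2$. For $1/2<s<3/4$ the set $\mathcal S(s)$ is disconnected. The data then exclude every index strictly between $h(s)$ and $1/2$, but they exclude neither $1/2$ nor any index below $h(s)$.

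\subsection{The ordinary Ornstein--Uhlenbeck process}

Let $H=1/2$ and write $\mu_nT=n(\frac12\ln n+u_n)$, so that $N=e^{-2u_n}$. If $u_n\to-\infty$, then $|\widehat I_n|=O_{\pr}(\ln n/\sqrt n)$. If $u_n\to+\infty$, Theorem \ref{lower}(iii), applied along subsequences, shows that every exact interval is longer than $\frac12-\eps$ with probability at least $1-2\alpha-o(1)$. The optimal length thus passes from a nearly parametric order to a constant while $\mu_n$ changes by a factor $1+o(1)$.

\subsection{Known mean reversion}

Suppose that $\mu_n\le n^C$ is known exactly. Keep only those $H'$ for which $(H',\mu_n)$ is accepted. This set covers $H$ with probability at least $1-\alpha$, and its diameter is $O_{\pr}(1/(\sqrt n\ln n))$. For bounded $a$ this follows from Step 2 in the proof of Theorem \ref{upper}. For $a\to\infty$, Step 3 applies with $a'=a$. Then (\ref{rel}) gives $D\asymp|\ell|\to0$, and (\ref{near}) gives $D=O(n^{-1/2})$. In this range the whole loss found in Theorem \ref{lower} is therefore due to not knowing $\mu$.

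\end{document}
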